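# Inverting Resolution on Uniformly Random Examples

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper we ask how many random examples are needed by Duce's four resolution-inverting operators: absorption, identification, intra-construction and inter-construction. Examples are the positive cases among uniformly drawn, complete descriptions over $n$ binary attributes, and the operators split clause bodies into disjoint parts. There is a threshold at $\theta^{n+o(n)}$ draws, where $\theta=\sqrt{2\sqrt3-2}\approx1.21$. Below it, with high probability, all derivable programs together cover an exponentially small fraction of the cases, whatever the target. Above it, for any target with a decomposable circuit of subexponential size, with high probability some derivation misses only a vanishing fraction of the cases and makes no false generalization. Both results concern which derivations exist, not any particular search strategy.

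## 1. INTRODUCTION

Duce [10] builds a propositional theory by rewriting its examples. Muggleton [11] explained its operators as resolution steps run backwards, and constructed from a target program a *characteristic sample* with fewer examples than the program has clauses. He concluded that a large enough example set will do, since it must eventually contain such a sample. We ask how large is large enough when nobody chooses the examples.

Below, Greek letters are sets of symbols, and clause bodies are non-empty, though $\alpha$ may be empty. Juxtaposition means *disjoint* union. This is the separability assumption of [12], and it makes the resolved quotient of [11] single-valued. Each operator acts on distinct clauses.

1. *Absorption* Given $p\leftarrow\beta$, replace $q\leftarrow\alpha\beta$ by $q\leftarrow\alpha p$.
2. *Identification* Given $q\leftarrow\alpha p$, replace $q\leftarrow\alpha\beta$ by $p\leftarrow\beta$.
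3. *Intra-construction* Replace one or more clauses $q\leftarrow\alpha\beta_j$ by $q\leftarrow\alpha p$ and the clauses $p\leftarrow\beta_j$, where $p$ is new.
4. *Inter-construction* Replace one or more clauses $q_j\leftarrow\alpha_j\beta$ by the clauses $q_j\leftarrow\alpha_jp$ and $p\leftarrow\beta$, where $p$ is new.

For uniformly drawn cases over $n$ binary attributes, we show that these operators generalize to almost nothing from $(\theta-\varepsilon)^n$ draws. From $(\theta+\varepsilon)^n$ draws, absorption and intra-construction alone can approximate any target with a decomposable circuit of size $2^{o(n)}$. Limitations of inverse resolution have been studied before [8, 13], but we know of no earlier analysis of this sample size.

## 2. ATTRIBUTE-VALUE DOMAINS

Attribute $i$ has two primitive symbols, $a_{i0}$ and $a_{i1}$. A *case* $x\in\{0,1\}^n$ is identified with its $n$ symbols, and an *example* is a clause $h\leftarrow x$. A program *covers* $x$ if $h$ follows from the program and the symbols of $x$. We write $H(E)$ for the set of programs derivable from the example set $E$ by the four operators.

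### 2.1. Chosen examples

The concept which holds of every case has the program

$$h\leftarrow p_1\cdots p_n,\qquad p_i\leftarrow a_{i0},\qquad p_i\leftarrow a_{i1}\quad(1\le i\le n).$$

It can be derived from $n+1$ examples, namely the zero vector and the unit vectors. Intra-construction on the first two gives $p_1$. Absorbing $p_1$ into the third allows intra-construction to give $p_2$, and so on.

### 2.2. Random examples

Let $F\subseteq\{0,1\}^n$ be the target. A *sample of $m$ draws* is obtained by drawing $m$ cases independently and uniformly, and keeping those in $F$ as examples. 'With high probability' means with probability tending to 1 as $n\to\infty$.

Random cases seldom differ in just one attribute, but differences can be cancelled. If one pair of examples yields $p\leftarrow u$ and $p\leftarrow u'$, then absorbing $p$ into a pair $h\leftarrow\gamma uv$, $h\leftarrow\gamma u'v'$ isolates the difference between $v$ and $v'$. We shall see that long chains of such cancellations attain the best possible exponent.

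## 3. THEORY

There are three questions to settle.

1. *Form of generalization* What must be true of the examples when a derived program covers an unseen case? (See Sections 3.1 to 3.3.)
2. *Necessity* How many draws are needed before this happens often? (See Section 3.4.)
3. *Sufficiency* Are that many enough to build a given theory? (See Sections 3.5 and 3.6.)

Throughout,
$$\lambda=1+\sqrt3,\qquad \rho=2/\lambda=\sqrt3-1,\qquad \theta=\sqrt{2\rho}=2/\sqrt\lambda,\qquad \kappa=3\rho/2 .$$
Note that $\rho<1<\kappa$ and $\rho+\rho^2/2=1$.

### 3.1. Bracketed examples

**Definition 1** A *tree* for a case is an unordered binary bracketing of its symbols, with an extra leaf $h$ attached at the root. Cutting an edge leaves two *branches* $u$ and $v$, each a *complement* of the other, and we write the tree as $uv$. The *scope* of a branch is the set of attributes at its leaves, with $h$ counted as attribute 0.

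Three branches hang from each inner vertex, and one from each leaf. A branch is either a leaf or the *join* of two sub-branches. We write $D[u]$ for a branch containing $u$ as a sub-branch at any depth.

**Definition 2** A set $L$ of trees is *closed* if $uv,u'v,u'v'\in L$ implies $uv'\in L$. The least closed set containing $J$ is $\overline J$. For closed $L$, we write $u\equiv u'$ if $u$ and $u'$ have a common complement in $L$.

This is an unordered form of the reversibility of Angluin [2] and Sakakibara [14].

**Remark 1** Branches with one common complement have all their complements in common, so $\equiv$ is an equivalence on the branches occurring in $L$. If $D[u]v\in L$, then $D[u]\equiv D[u']$ if and only if $u\equiv u'$, since both say that $D[u']v\in L$.

**Lemma 1** For each $P\in H(E)$ one can choose a tree for each example so that every case covered by $P$ has a tree in their closure.

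*Proof* Bracket the bodies of $P$ arbitrarily and work backwards through the derivation. Each removed clause $q\leftarrow\alpha\beta$ is the resolvent of clauses $q\leftarrow\alpha p$ and $p\leftarrow\beta$ of the next program. Bracket it by substituting the bracketing of $\beta$ for $p$. Other clauses keep their bracketing. This gives trees for the examples. Let $L$ be their closure.

Now work forwards, assigning a branch $\tau(p)$ to each symbol $p$. A primitive symbol is assigned itself, and $\tau(h)$ is the bracketed body of some example. Extend $\tau$ to bracketed bodies by substitution. We maintain $\tau(\gamma)\equiv\tau(q)$ for every current clause $q\leftarrow\gamma$.

This holds initially. Absorption and identification preserve it by the two directions of Remark 1. For intra-construction put $\tau(p)=\tau(\beta_1)$, and Remark 1 gives $\tau(\beta_j)\equiv\tau(p)$. For inter-construction put $\tau(p)=\tau(\beta)$.

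By induction on proofs, a proof of $h$ from $P$ and $x$ unfolds to a branch $w\equiv\tau(h)$ whose leaves are symbols of $x$. Thus $hw\in L$. Every tree of $L$ has one leaf for each attribute, so $hw$ is a tree for $x$. □

**Definition 3** A set $J$ of trees is a *witness* for a tree $t$ if $t\in\overline J$. It is *minimal* if no proper subset is a witness for $t$.

### 3.2. The network of a witness

An example may be used many times over in reaching $t$. The following structure lets us count each example only once.

**Definition 4** A *network* consists of finitely many *nodes*, *links* and *members*. Each link has two disjoint non-empty sets of nodes, its *sides*. The side opposite $A$ is $\bar A$, and sides of different links are regarded as different. We say that $A$ *forces* $C$, written $A\to C$, if they belong to different links and $A$ meets $\bar C$. We require the following.

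(N1) Each member is a set of nodes which, for each link, meets either neither side or each side in exactly one node. These pairs of nodes are the edges of a tree on the member. Members may be repeated.

(N2) Each node lies in at least two members.

(N3) Sides can be given heights so that $C$ is lower than $A$ whenever $A\to C$.

We write $V$ for the number of members and $d$ for the number of nodes minus the number of links. Regard members as indicator vectors over $GF(2)$, and let $\nu$ be the dimension of the space of linear relations among them.

**Definition 5** An *orientation* selects one side of each link, its *tail*, so that no node lies on two tails. A node on no tail is a *sink*. By counting edges, each member has exactly one sink. A *pattern* is a function from members to $\{0,1\}$ which, for some orientation, depends only on the member's sink.

**Lemma 2** Let $J$ be a minimal witness for $t$. There is a network whose members are the trees of $J$ together with $t$, such that $\nu\ge1$, $d\le V-\nu$, and the values of each attribute form a pattern.

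*Proof* Work in $L=\overline J$. The *type* of an edge $uv$ is the pair of $\equiv$-classes $\{[u],[v]\}$, either of which determines the other. The type of a leaf is its symbol. The type of an inner vertex is the set of classes of its three hanging branches.

Nodes are the vertex types and links are the edge types occurring in $L$. The side $[u]$ consists of the types found at the $u$-end of such an edge, and its height is the number of leaves of $u$. A tree $s$ is represented by its set of vertex types, with indicator vector $\chi(s)$.

The type of a vertex determines the types of its edges. Different vertices or edges of one tree have different types, because their scopes differ. Hence (N1) and (N3) hold.

For attribute $i$, take as tails the sides whose scope omits $i$. This is an orientation whose sinks are the leaves for $i$. So the values of attribute $i$ form a pattern.

*Rank.* By Remark 1, the vertices within $u$ have the same types in every tree $uv\in L$. Hence the vectors of the four trees in Definition 2 sum to zero, and so

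$$\chi(s)\in\operatorname{span}\chi(J')\quad\text{whenever } J'\subseteq J,\ s\in\overline{J'}. \tag{1}$$

In particular $\nu\geq1$, and every node lies in a tree of $J$.

Orient towards attribute 0, so that every node except $h$ lies on exactly one tail. Choose a *default* node on each tail. By induction on height and Remark 1, each node $c$ on a tail $[u]$ is the top of a branch $u_c\equiv u$ all of whose other vertices have default types.

Let $c$ be a non-default node, let $c_0$ be the default on its tail, and let $v$ be a complement of $u$ in $L$. Then $\chi(u_cv)+\chi(u_{c_0}v)$ contains $c$ and otherwise only defaults. These vectors are independent, and remain so on adding the vector of any one tree, since that contains $h$. This gives $d$ independent vectors, so $d\le V-\nu$ by (1).

*Condition (N2).* Suppose that a node $c$ lies only in the member $s\in J$, and so not in $t$. Put $L'=\overline{J-\{s\}}$. By (1), no tree of $L'$ contains $c$.

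Define $u\approx u'$ recursively to mean that $u=u'$, or $u\equiv u'$ in $L'$, or $u,u'$ are joins whose corresponding sub-branches are related by $\approx$. This relation preserves scope. Induction on size, using Remark 1, gives in turn:

(a) if $u\approx u'$ and $u$ occurs in $L'$, then $u\equiv u'$ in $L'$, and likewise for $L$;

(b) $\approx$ is transitive (use (a) if any of the three branches occurs in $L'$, and otherwise pass to sub-branches);

(c) $D[u]\approx D[u']$ if and only if $u\approx u'$.

Call the vertex of $s$ of type $c$ the *centre*. Let $M$ consist of the trees obtained from $s$ by replacing each branch hanging from the centre by a branch related to it by $\approx$. By (a), these trees lie in $L$ and contain $c$.

Suppose that $uv\in M$ has its centre in $v$, and that $u'v\in L'\cup M$. Then $u'v$ also contains $c$ within $v$, so it lies in $M$ with the same centre. By (b) and (c), $u\approx u'$.

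We claim that $L'\cup M$ is closed. Let it contain $uv,u'v,u'v'$, not all in $L'$. The side of the cut on which a centre lies is determined by scopes, so by symmetry we may take it to be the side of $v$ and $v'$. Then $u\approx u'$, by the last paragraph if $uv$ or $u'v$ is in $M$, and by definition otherwise. Replacing $u'$ by $u$ in $u'v'$ keeps that tree in $L'$ by (a), or in $M$ by (b) and (c). This proves the claim.

Hence $t\in L'\cup M$. Since $t$ does not contain $c$, we have $t\in L'$, contrary to minimality. □

### 3.3. Counting patterns

For a network $S$, let $Z(S)$ be its number of patterns divided by $\theta^V\rho^{-d}$.

**Remark 2** A network without links has $2^d$ patterns, and $V\geq 2d$ by (N2). Since $\theta^2/\rho=2$, it has $Z\le1$.

**Remark 3** If $A$ is a tail and $A\to C$, then $C$ is a tail. Also $A\to C$ if and only if $\bar C\to\bar A$.

**Definition 6** A side is *pure* if it meets no other side, or equivalently if it forces nothing. Suppose that all sides of $S$ have at least two nodes. Let $B$ be pure, and put $A=\bar B$, $a=|A|$ and $b=|B|$. Form $S'$ by deleting this link and the nodes of $B$.

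If some orientation has tail $A$, let $\mathcal C$ be the set of sides reached from $A$ by one or more forcing steps, and put $r=\sum_{C\in\mathcal C}(|C|-1)$. Form $S''$ by deleting the nodes and links of $A$, $B$ and the sides in $\mathcal C$, together with the members which meet $A$. If no orientation has tail $A$, put $r=\infty$ and omit every term involving $S''$.

**Lemma 3** Both $S'$ and $S''$ are networks, with $\nu(S')\le\nu+b-1$ and $\nu(S'')\le\nu+r$. Moreover

$$Z(S)\le\rho^{b-1}Z(S')+g\rho^rZ(S''), \tag{2}$$

where $g=(2^b-2)(2\rho)^{-\max(a,b)}\rho^{a+b-1}$. We have $g\le(1-2^{1-b})\rho$ always, and $g\le\rho/4$ when $b=2<a$.

*Proof* In $S'$ some members lose a leaf, $V$ is unchanged, and $d$ falls by $b-1$. A relation of $S'$, evaluated in $S$, vanishes outside $B$ and has sum zero on $B$. So $b-1$ further linear conditions make it a relation of $S$.

Now consider $S''$. The side $A$ and those in $\mathcal C$ are tails of one orientation, so they are disjoint and belong to different links. If a member meets one of them, its whole branch on that side is deleted. Hence a member meeting $A$ has no surviving node, while any other member keeps a subtree containing its sink. Surviving links keep their sides, and surviving nodes keep their members. Thus $S''$ is a network. Here $d$ falls by $a+b-1+r$, and by (N2) $V$ falls by at least $2\max(a,b)$.

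A relation of $S''$, evaluated in $S$, gives a vector $w$ supported on the sides in $\mathcal C$. Impose the $r$ conditions that $w$ vanish at all but one chosen node of each such side. Suppose $w\ne0$, and let $C\in\mathcal C$ be a highest side on which it is non-zero. Its sum on $C$ is 1, so by (N1) its sum on $\bar C$ is 1. Then $w$ is non-zero at a node of $\bar C$ lying on some $C'\in\mathcal C$. But $C'\to C$, so $C'$ is higher than $C$, a contradiction. Hence $\nu(S'')\le\nu+r$.

A pattern arising with tail $B$ is a pattern of $S'$. So is one arising with tail $A$ which is constant on the sinks in $B$, since we may reverse the link and give that value to the nodes of $A$. Any other pattern is determined by one of the $2^b-2$ non-constant assignments to $B$ and a pattern of $S''$. Dividing by $\theta^V\rho^{-d}$ gives (2). The bounds on $g$ follow from $a\geq2$ and $2\rho>1$. □

**Lemma 4** Every network has at most $\theta^V\rho^{-d}\kappa^\nu$ patterns.

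*Proof* We prove $Z\le\kappa^\nu$ by induction on the number of nodes. Over connected components $Z$ multiplies and $\nu$ adds. By Remark 2 we may therefore assume that $S$ is connected and has a link.

*Case 1: some link has a side $\{c\}$.* Delete $c$ and this link, and place each node $c'$ of the opposite side on all the other sides which contained $c$. The nodes $c$ and $c'$ lie in a common member, so they share no other link. Each affected member simply has one edge contracted. Any new forcing is a composite of two old ones, so (N3) persists.

The coordinate $c$ was the sum of the coordinates $c'$, so $V$, $d$ and $\nu$ are unchanged. Each orientation restricts to an orientation in which a member's new sink determines its old one. Hence no pattern is lost, and induction applies.

From now on all sides have at least two nodes.

*Case 2: some pure side has $r\geq3$, or has $b=2<a$.* Put $\omega=\rho\kappa$. By Lemma 3 and induction, $Z\le\kappa^\nu(\omega^{b-1}+g\omega^r)$. The factor in parentheses is less than 1, as follows.

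| Condition | Upper bound |
|---|---|
| $b=2<a$ | $0.804+0.184$ |
| $b=2,\ r\ge3$ | $0.804+0.367\times0.520$ |
| $b=3,\ r\ge3$ | $0.647+0.550\times0.520$ |
| $b\ge4,\ r\ge3$ | $0.520+0.733\times0.520$ |

In the remaining cases every pure side has $r\le2$, and $b=2$ implies $a=2$.

*Case 3: every link $p$ has a pure side $B_p$.* Write $b_p=|B_p|$. Let $G$ be the graph on the links in which $p$ and $q$ are adjacent when $\bar B_p$ meets $\bar B_q$. The side $\bar B_p$ forces exactly the sides $B_q$ of its neighbours. Repeated use of (2), ending with Remark 2, gives

$$Z\le\sum_{I}\ \prod_{p\in I}(1-2^{1-b_p})\rho\ \prod_{p\notin I}\rho^{b_p-1}, \tag{3}$$

where $I$ ranges over the independent sets of $G$. The graph $G$ is connected, and the sum of $b_q-1$ over the neighbours of any link is at most 2.

If there is only one link, the right side of (3) is $\kappa$ for $b=2$ and less than $1.09<\kappa$ for $b\geq3$. The members have rank at most $a+b-1<V$, so $\nu\geq1$, as required.

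Suppose there are several links and some $b_p\geq3$. Then $b_p=3$, and the neighbours of $p$ have no other neighbours. There is either one neighbour with $b_q=2$, or two such, or one with $b_q=3$. The right side of (3) is respectively
$$\rho^2\kappa+\tfrac34\rho^2<0.991,\qquad \rho^2\kappa^2+\tfrac34\rho^3<0.941,\qquad \rho^4+\tfrac32\rho^3<0.876 .$$

Otherwise all sides have two nodes, and $G$ is a path or cycle on, say, $f$ links. For a triangle, (3) gives $\frac52\rho^3<1$. In any other case the sum is at most its value $z_f$ for a path. Here $z_0=1$, $z_1=\kappa$ and $z_f=\rho z_{f-1}+\frac12\rho^2z_{f-2}$, so $z_f\le\kappa$.

It remains to show that $\nu\geq1$. Let $e$ be the number of nodes outside the sides $B_p$. These are the sinks when every $B_p$ is a tail, so $V\geq2e$. Each lies on at most two sides, since $G$ has no triangle, so $e\geq f$. Every member has equal sums on $B_p$ and $\bar B_p$, so the rank is at most $e+f$. Thus $\nu\geq1$ unless $V=2e=2f$. In that event each of the $e$ nodes lies in exactly two members, each link is used by four members, and each node of $B_p$ lies in exactly two. The sum of all members is then zero, so again $\nu\geq1$.

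*Case 4: some link has sides $C,\bar C$, neither pure.* By (N3) there are forcing chains from $C$ to a pure side $B_1$ and from $\bar C$ to a pure side $B_2$. By Remark 3, $\bar B_1$ reaches $\bar C$ and $B_2$. Since $r\le2$, it reaches nothing else, and both have two nodes. Likewise $\bar B_2$ reaches just $C$ and $B_1$, both with two nodes. As $S$ is connected, it has only these three links.

Apply (2) to $B_1$. The network $S''$ has no links. The network $S'$ has two adjacent links, with pure sides $C$ and $B_2$, so $Z(S')\le2\rho^2$ by (3). Hence $Z\le2\rho^3+\frac12\rho^3<1$. □

### 3.4. Too few examples

**Theorem 1** Let $J$ be a minimal witness for $t$, with $|J|=\ell$. The table whose $\ell+1$ rows are the cases of $J$ and $t$ has at most $6\lambda^{(\ell-3)/2}$ different columns.

*Proof* By Lemmas 2 and 4, with $V=\ell+1$, the number is at most $\theta^V\rho^{\nu-V}\kappa^\nu=\lambda^{V/2}(\rho\kappa)^\nu$. Now use $\nu\geq1$ and $\rho\kappa=6/\lambda^2<1$. □

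The bound does not depend on $n$, and random cases rarely meet it.

**Theorem 2** Fix $0<\varepsilon<\theta$, and let $E$ be a sample of $m\le(\theta-\varepsilon)^n$ draws for any target. With high probability, the programs of $H(E)$ together cover at most $n\,m^3(3/4)^n$ cases besides the examples, and at most $(4/3)^n$ cases in all.

*Proof* For $\ell\geq3$, let $X_\ell$ count the choices of $\ell$ different draws and one arbitrary case whose table meets the bound of Theorem 1. There are at most $2^{2^{\ell+1}}$ possible sets of columns, so
$$\mathbb E X_\ell\le2^{2^{\ell+1}}m^\ell2^{-\ell n}\big(6\lambda^{(\ell-3)/2}\big)^n=2^{2^{\ell+1}}m^3(3/4)^n(m/\theta^n)^{\ell-3}.$$
Choose a constant $K\geq3$ such that this tends to zero for each $\ell$ with $K<\ell\le3K$. By Markov's inequality, with high probability all these $X_\ell$ vanish and $X_3+\dots+X_K\le n\,m^3(3/4)^n$.

Assume this event, and give the examples any trees. We use the doubling argument of Aizenman and Lebowitz [1]. If three trees as in Definition 2 have witnesses of size at most $K$ among the examples, then the fourth has a minimal witness of size at most $3K$. By Theorem 1, that size is at most $K$. So every tree in the closure has a minimal witness of size at most $K$.

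Sets of one or two trees are closed. By Lemma 1, every covered case other than an example is therefore counted by $X_3+\dots+X_K$. The last assertion follows from $3\theta^3/4<1.33$. □

### 3.5. Ladders

We now construct the chains of cancellations mentioned in Section 2.2.

**Definition 7** Consider a strip of cells, each holding a pair of bits. A *short tile* is one cell holding 00 or 11. A *long tile* is two adjacent cells, both holding 01 or both holding 10.

The bits of a tiling determine its tiles. The number $N_j$ of tilings of $j$ cells satisfies $N_0=1$, $N_1=2$ and $N_j=2N_{j-1}+2N_{j-2}$. Hence $N_j/\lambda^j$ tends to a positive limit. Put $\sigma=\lambda^{-1/2}=\theta/2$.

**Lemma 5** Let $\eta>0$, and let $k$ be sufficiently large. For every $t$, a uniformly random tiling of $k$ cells has prescribed values in $t$ given bit positions with probability at most $((1+\eta)\sigma)^t$.

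*Proof* Suppose that the prescribed bits lie in cells $1,\dots,b$, with $t_j$ of them in cell $j$. Give a sequence of tiles covering $l$ cells the weight $\lambda^{-l}$. Let $w_j$ be the total weight of the sequences which start at cell $j$, respect the prescription, and stop as soon as cell $b$ is covered. Put $q_j=w_j\sigma^{-(t_j+\dots+t_b)}$, with $q_{b+1}=q_{b+2}=1$. If $\alpha$ short and $\beta$ long tiles may start at cell $j$, then
$$q_j=\alpha\sigma^{2-t_j}q_{j+1}+\beta\sigma^{4-t_j-t_{j+1}}q_{j+2}.$$

Call a cell *unequal* if it is prescribed as 01 or 10. We show by downward induction that $q_j\le1$, and that $q_j+q_{j+1}\le1+\sigma$ when cell $j$ is unequal.

(i) If cell $j$ is prescribed as 00 or 11, then $q_j=q_{j+1}$.

(ii) If cell $j$ is unequal, then $q_j\le q_{j+2}$ when cell $j+1$ is unequal, and $q_j\le\sigma$ otherwise.

(iii) If $t_j=1$, then $q_j\le\sigma+\sigma^2<1$.

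(iv) If $t_j=0$, then $q_j\le2\sigma^2+2\sigma^4=1$ when $t_{j+1}=0$, and $q_j\le2\sigma^2+\sigma^3<1$ otherwise.

In (ii) to (iv) we use $q_{j+1}+q_{j+2}\le1+\sigma$ when cell $j+1$ is unequal. It follows that $w_1\le\sigma^t$.

Taking $b=k$ bounds the probability by $\sigma^t\lambda^k/N_k$. This suffices once $t\geq t_0$, for some $t_0$ depending only on $\eta$.

If $1\le t<t_0$, there is a run of at least $k/t_0-1$ cells without prescribed bits. Split a tiling into the shortest initial sequence covering the cells left of the run, the corresponding final sequence, and a free middle part of length $j\geq k/t_0-3$. For large $k$ we have $N_j/N_k\le(1+\eta)\lambda^{j-k}$. Applying the weight bound from both ends, the probability is at most $(1+\eta)\sigma^t$. □

**Definition 8** Let $R$ be a set of attributes. A *random ladder* over $R$ is a sequence of pairs of cases $(x_0,y_0),\dots,(x_k,y_k)$, its *rungs*, chosen independently for each attribute $i$ as follows.

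(1) If $i\notin R$, the pairs $(x_{ji},y_{ji})$ for $0\le j\le k$ form a uniformly random tiling.

(2) If $i\in R$, the pairs for $1\le j\le k$ form a uniformly random tiling, and $x_{0i},y_{0i}$ are further independent uniform bits.

For $1\le j\le k$, let $D_j$ be the set of attributes with a long tile on cells $j-1$ and $j$. Put $D_0=R$ and $D_{k+1}=\emptyset$.

**Remark 4** Consecutive sets $D_j$ are disjoint. Outside $R$, the cases $x_0,y_0$ differ exactly on $D_1$. For $j\geq1$, the cases $x_j,y_j$ differ exactly on $D_j\cup D_{j+1}$, and on $D_j$ they agree with $x_{j-1},y_{j-1}$ respectively.

**Definition 9** Let $U_1,U_2$ be sets of assignments to $R$, and let $W$ be a set of assignments to the other attributes, with $(U_1\cup U_2)\times W\subseteq F$. Rung 0 is *good* if $x_0\in U_1\times W$ and $y_0\in U_2\times W$. Rung $j\geq1$ is good if $F$ contains the cases obtained by flipping $x_j$ on neither, either or both of $D_j$ and $D_{j+1}$. A ladder is good if all its rungs are.

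**Lemma 6** If $U_1$, $U_2$ and $W$ each have density at least $\delta$, a random ladder is good with probability at least $\delta^{4\cdot3^k}$.

*Proof* Generate the tilings from left to right. A tile starting at cell $j$ is long with a probability $\pi_j\le1/2$, by the recurrence for $N_j$. So, given the tiles starting earlier, $x_j$ and $y_j$ can be generated outside $D_j$ as follows. Mark each attribute with probability $2\pi_j$. Give the two cases a common uniform bit at each unmarked attribute, and independent uniform bits at each marked one.

Given the marks and common bits, the two restrictions are independent and identically distributed. By Jensen's inequality, both lie in a given set of density $\psi$ with probability at least $\psi^2$.

Let $G_j$ be the event that rungs $0,\dots,j$ are good. Then $\Pr(G_0)\geq\delta^4$.

For $j\geq1$, let $e_j$ record $D_j$ and $x_j|D_j$. Let $\psi(e_j)$ be the density of the assignments outside $D_j$ which complete both $x_j|D_j$ and $y_j|D_j$ to cases of $F$. Given the earlier rungs and tiles, rung $j$ is good with probability at least $\psi(e_j)^2$.

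Given $e_j$ alone, $x_{j-1}$ is uniform outside $D_j$, since flipping all the bits of one attribute preserves the distribution. The event $G_{j-1}$ implies that $x_{j-1}$ lies in $F$ both before and after flipping on $D_j$. Hence $\psi(e_j)\geq\Pr(G_{j-1}\mid e_j)$, and
$$\Pr(G_j)\geq\mathbb E\big[\Pr(G_{j-1}\mid e_j)^3\big]\geq\Pr(G_{j-1})^3. \qquad\square$$

**Lemma 7** Take $\eta,k$ as in Lemma 5 and $\delta$ as in Lemma 6. Take $l=2k+2$ independent pools, each of $M=\lceil(\theta(1+\eta)^2)^n\rceil$ draws. The probability that no good ladder has one case from each pool is at most $2^l\delta^{-4\cdot3^k}(1+\eta)^{-n}$.

*Proof* Let $\mu$ be the distribution of a random ladder conditioned on being good. Let $Y$ be the sum of $\mu(z_1,\dots,z_l)$ over all choices of one draw from each pool, so that $\mathbb EY=(M/2^n)^l$.

For a set $A$ of pools, let $\mu_A$ be the corresponding marginal of $\mu$. Pairs of choices using the same draw in exactly the pools of $A$ contribute at most $(M/2^n)^{2l-|A|}\sum_z\mu_A(z)^2$ to $\mathbb EY^2$. By Lemmas 5 and 6, and since $1/2<\sigma$,
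$$\sum_z\mu_A(z)^2\le\max_z\mu_A(z)\le\delta^{-4\cdot3^k}((1+\eta)\theta/2)^{n|A|}.$$
Thus each non-empty $A$ contributes at most $\delta^{-4\cdot3^k}(1+\eta)^{-n}(\mathbb EY)^2$. The empty set contributes at most $(\mathbb EY)^2$. Chebyshev's inequality now bounds $\Pr(Y=0)$ as stated. □

### 3.6. Enough examples

**Definition 10** A *decomposable circuit* (DNNF [6]) is built from primitive symbols by binary AND and OR gates, where the two inputs of each AND gate involve disjoint sets of attributes.

Decision trees, DNF formulas and ordered decision diagrams convert to such circuits with polynomial overhead. Parity and majority also have such circuits of polynomial size.

**Theorem 3** Fix $\varepsilon>0$. Let $F$ have a decomposable circuit of size $2^{o(n)}$, and let $E$ be a sample of $m\geq(\theta+\varepsilon)^n$ draws. With high probability there is a derivation from $E$, using only absorption and intra-construction, in which no program covers a case outside $F$ and the last program misses at most $2^n/n$ cases of $F$.

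*Proof* By conjoining gates $a_{i0}\vee a_{i1}$, arrange that the inputs of each OR gate involve the same attributes and that the output involves all attributes. Counting primitive symbols as gates, the size $s$ is still $2^{o(n)}$. Put $\delta=1/(ns)$.

For a gate $g$, let $R_g$ be its attributes and $U_g$ its satisfying assignments. Let $W_g$ be the set of assignments $w$ to the other attributes for which the circuit accepts all of $U_g\times\{w\}$. By decomposability, a case with a proof through $g$ lies in $U_g\times W_g$ (compare [4]).

While some gate has $|U_g||W_g|<\delta2^n$, replace it by *false*, simplify, and recompute these sets. In all, at most $2^n/n$ cases are lost. If nothing remains, the empty derivation suffices. Otherwise every $U_g$ and $W_g$ has density at least $\delta$.

Choose $\eta>0$ with $\theta(1+\eta)^2<\min(\theta+\varepsilon,1.3)$, and then $k$, $l$ and $M$ as in Lemma 7. Give each OR gate its own $l$ pools, and reserve one more pool. For large $n$ this uses at most $\min(m,1.3^n)$ draws. With high probability the following all hold.

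(1) These draws are distinct, since $1.3^2<2$.

(2) The reserved pool contains a case $x^*$ accepted by the circuit.

(3) The pools of each OR gate $g=g_1\vee g_2$ contain a good ladder over $R_g$ for $U_{g_1},U_{g_2},W_g$, by Lemma 7 and a union bound.

All cases of a good ladder lie in $F$, so they are examples.

We give each gate a conjunction $\alpha_g$ whose unfoldings into primitive symbols are exactly the assignments in $U_g$. Definitions of invented symbols are never altered. So once $\alpha_g$ has been built, absorptions can replace any $u\in U_g$ in the body of an $h$-clause by $\alpha_g$. Below, $p_j$ denotes the empty conjunction when $D_j$ is empty.

```text
algorithm Build
  for each gate g, inputs first, do
    if g is a primitive symbol, let α_g = g
    else if g = g1 AND g2, let α_g = α_g1 α_g2
    else if U_g1 ⊆ U_g2, let α_g = α_g2
    else, using the ladder of g,
      for j = k down to 1 with D_j non-empty do
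        absorb p_(j+1) into the examples x_j and y_j
        intra-construct p_j ← x_j|D_j and p_j ← y_j|D_j
      done
      absorb p_1 and α_g1 into x_0
      absorb p_1 and α_g2 into y_0
      intra-construct p ← α_g1 and p ← α_g2, and let α_g = p
  done
  absorb the conjunction of the output gate into x*
end Build
```

By Remark 4, the two definitions of $p_{j+1}$ occur in $x_j$ and $y_j$ respectively. For $j\geq1$, the two bodies differ exactly on $D_j$ after absorption, so intra-construction applies.

At rung 0 the two bodies become $\gamma p_1\alpha_{g_1}$ and $\gamma p_1\alpha_{g_2}$ for a common $\gamma$. They cannot coincide on the way, because $U_{g_1}\not\subseteq U_{g_2}$. So intra-construction applies here too, and $\alpha_g$ unfolds to $U_{g_1}\cup U_{g_2}$.

The $h$-clause left by rung $j\geq1$ covers just the cases named in Definition 9. The one left by rung 0 covers a subset of $U_g\times W_g$. The one left by $x^*$ covers exactly the cases accepted by the pruned circuit. All other $h$-clauses are examples. Hence the last program covers only cases of $F$ and misses at most $2^n/n$ of them. Each step only generalizes, so no earlier program covers a case outside $F$. □

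Thus the exponent is the same for all targets of constant density with decomposable circuits of size $2^{o(n)}$. Parity requires no larger exponent than the concept of Section 2.1, for which $n+1$ chosen examples were enough.

## 4. DISCUSSION

The exponential cost belongs to the operators rather than to the targets. By the Occam bound [3], an unrestricted learner needs only polynomially many labelled cases to approximate a circuit of polynomial size. By Theorem 2, no search strategy, macro-operator or expert supervision can bring the four operators near that figure on uniform data for a target of constant density.

The closest earlier work lies in grammatical inference. Sakakibara [14] forms a reversible closure when the bracketings are supplied, and Clark and Eyraud [5] apply a similar substitution rule to strings. Here the learner chooses each bracketing after seeing the whole sample, and Theorem 1 limits what that freedom can achieve. For $\ell=3$, its six columns are those of a Boolean analogical proportion [9]. The abrupt change at $\theta$ resembles the collapse of random groups at density one half [7].

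Several restrictions should be kept in mind. Theorem 3 concerns the non-deterministic algorithm of [11]. It does not say that Duce's greedy search finds the derivation, nor that every step reduces the number of symbols. Theorem 2 does not cover Duce's remaining operators, truncation and dichotomization, or cases drawn from a non-uniform distribution. We have not determined the behaviour within the factor $\theta^{o(n)}$ at the threshold.

## REFERENCES

1. Aizenman, M. and Lebowitz, J. L. (1988). Metastability effects in bootstrap percolation. *J. Phys. A*, **21**, pp. 3801–13.
2. Angluin, D. (1982). Inference of reversible languages. *JACM*, **29**, pp. 741–65.
3. Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. K. (1987). Occam's razor. *Information Processing Letters*, **24**, pp. 377–80.
4. Bova, S., Capelli, F., Mengel, S., and Slivovsky, F. (2016). Knowledge compilation meets communication complexity. In *IJCAI-16*, pp. 1008–14.
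5. Clark, A. and Eyraud, R. (2007). Polynomial identification in the limit of substitutable context-free languages. *JMLR*, **8**, pp. 1725–45.
6. Darwiche, A. (2001). Decomposable negation normal form. *JACM*, **48**, pp. 608–47.
7. Gromov, M. (1993). Asymptotic invariants of infinite groups. In *Geometric Group Theory*, **2**, Cambridge University Press.
8. Ling, X. and Narayan, M. A. (1991). Comparison of methods based on inverse resolution. In *ML-91*, pp. 168–72, Kaufmann.
9. Miclet, L., Bayoudh, S., and Delhay, A. (2008). Analogical dissimilarity: definition, algorithms and two experiments in machine learning. *JAIR*, **32**, pp. 793–824.
10. Muggleton, S. H. (1987). Duce, an oracle based approach to constructive induction. In *IJCAI-87*, pp. 287–92, Kaufmann.
11. Muggleton, S. H. (1991). Inverting the resolution principle. In *Machine Intelligence 12*, Oxford University Press.
12. Muggleton, S. H. and Buntine, W. (1988). Machine invention of first-order predicates by inverting resolution. In *ML-88*, pp. 339–52, Kaufmann.
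13. Rouveirol, C. and Puget, J.-F. (1990). Beyond inversion of resolution. In *ML-90*, Kaufmann.
14. Sakakibara, Y. (1992). Efficient learning of context-free grammars from positive structural examples. *Information and Computation*, **97**, pp. 23–60.
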